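\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{indentfirst}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}
\newcommand{\tr}{{\rm tr}}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}

\title{The limit of non-parametric shrinkage mean estimation with a fixed sample size and unknown covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Tong, Cao and Miao showed that the best linear shrinkage estimator of a high-dimensional mean can be matched without knowing the covariance matrix or the error distribution. We determine how far this extends to nonlinear shrinkage when the sample size $n\ge2$ is fixed and the dimension grows. Consider a finite-dimensional space of coordinatewise rules that contains the linear ones and whose members are continuous, symmetric in the observations and of polynomial growth. Under squared error loss, its oracle risk can be matched throughout their model if and only if every member is a $U$-statistic of order $n-1$. Among functions of the sample mean, this leaves exactly the polynomials of degree less than $n$. We also show that even the linear oracle cannot be matched when the loss is standardized by the unknown variances. Finally, we construct a finite list of blockwise rules and a model in which one of them is almost exact, although no estimator uniformly improves on linear shrinkage by more than a prescribed small amount. The lower bounds use known two-point error laws and covariance matrices with eigenvalues bounded away from zero and infinity. The constants may depend on $n$ and on the rule or the prescribed accuracy, but not on the dimension.

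\textit{Keywords:} High-dimensional data; Large $p$ small $n$; Lower bound; Oracle risk; Shrinkage estimator; $U$-statistic.
\end{abstract}

\section{Introduction}

\noindent
In a typical gene expression experiment, thousands of correlated features are measured on a handful of samples. The sample mean is then a poor estimator of the population mean $\mu$, and it has been known since James and Stein (1961) that shrinkage can improve it. With so few samples, however, the covariance matrix cannot be estimated and normality is hard to check. It is therefore important to know which forms of shrinkage can still be tuned from the data.

Wang et al.\ (2014) answered this question for linear shrinkage. Using $U$-statistics, they matched the best combination of the sample mean and a constant vector as the dimension $p$ grows. Their result allows an unknown non-diagonal covariance matrix, non-normal errors and a sample size as small as $n=2$. Bodnar et al.\ (2019) studied linear shrinkage under the Mahalanobis loss with $p/n$ converging. Nonlinear rules are usually tuned through normality, as in Stein (1981) and, for correlated coordinates, Han and Zhang (2026). The effect of approximate normality is examined by Fathi et al.\ (2022) and Chen et al.\ (2026).

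Without normality, the main tool is to hold out one observation, an idea going back to Johns (1957) and Krutchkoff (1967). The work closest to ours is Ignatiadis et al.\ (2023). For independent coordinates with arbitrary noise laws, they attain the risk of the Bayes rule for $n-1$ observations, averaged over the observation left out. Their comparison with the Bayes rule for all $n$ observations contains an extra term due to this splitting. That some loss can be unavoidable is known from the binomial example of Robbins (1956), where $n$ trials identify only $n$ moments of the prior. Vandermeulen and Scott (2019) give general results on identifying mixtures from groups of observations. These negative results allow the shape of the noise law to vary between units, whereas all errors in the model of Wang et al.\ (2014) share one law. They also do not say which real-valued shrinkage rules can be tuned.

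In this paper we give a necessary and sufficient condition. For fixed $n$ and squared error loss, a continuous symmetric coordinatewise rule of polynomial growth can be added to the linear class exactly when it is a $U$-statistic of order $n-1$. Sufficiency is a short extension of the hold-out argument. The main result is necessity, which holds against all estimators and even when the error law is known. The same construction shows that the theorem of Wang et al.\ (2014) does not extend to the standardized loss of their simulations when the variances are unknown. A second construction shows that, for rules acting on blocks of coordinates, the gap to the oracle can be almost the whole risk of the sample mean.

Section 2 describes the model and states the characterization. Section 3 gives an estimator that attains the oracle risk when this is possible. Section 4 contains the lower bounds, and Section 5 applies the method to the standardized loss. Section 6 concludes, and all proofs are in the Appendix.

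\section{Methodology}

\noindent
Following Wang et al.\ (2014), we observe
\begin{equation}\label{model}
X_i=\mu+\Sigma^{1/2}\epsilon_i\in\R^p,\qquad i=1,\dots,n.
\end{equation}
Here $\Sigma^{1/2}$ is the symmetric root of a positive definite matrix, and all entries $\epsilon_{ij}$ are i.i.d.\ from a law $F$ with mean zero, variance one and finite fourth moment. The risk of an estimator $\delta$ is
\begin{equation}\label{risk}
R(\delta)=n\,E(\delta-\mu)'Q(\delta-\mu)/\tr(Q\Sigma),
\end{equation}
so that the sample mean $\bar X$ has risk one. We take $Q=I_p$ unless another choice is stated. Let $\Theta_p(c)$ be the set of pairs $(\mu,\Sigma)$ such that $\max_j|\mu_j|\le c$ and all eigenvalues of $\Sigma$ lie in $[c^{-1},c]$. For fixed $n$ and $c$, these parameters satisfy all the conditions of Wang et al.\ (2014).

A \emph{rule} is a symmetric measurable function $t:\R^n\to\R$ of at most polynomial growth. It estimates $\mu_j$ by $t(X_{1j},\dots,X_{nj})$. For a class $\mathcal H$ of rules, define
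\[
{\rm Reg}_p(\mathcal H;c,F)=\inf_\delta\ \sup_{(\mu,\Sigma)\in\Theta_p(c)}
\Big\{R(\delta)-\inf_{t\in\mathcal H}R(t)\Big\}.
\]
The estimator $\delta$ may use the whole data matrix and may depend on $c$ and $F$. We call $\mathcal H$ \emph{attainable} if $\limsup_{p\to\infty}{\rm Reg}_p(\mathcal H;c,F)\le0$ for every $c\ge1$ and every $F$.

Write $e=(1,\dots,1)'$. The estimators $\alpha\bar X+\beta e$ form the class $\mathcal L={\rm span}\{1,\bar x\}$. Wang et al.\ (2014) showed that
\begin{equation}\label{lin}
\inf_{t\in\mathcal L}R(t)=\frac{\pi_2}{\pi_1+\pi_2},\qquad
\pi_1=\frac{\tr(Q\Sigma)}n,\quad \pi_2=\min_\beta(\mu-\beta e)'Q(\mu-\beta e),
\end{equation}
and that the loss of their estimator differs from this value by $O_p(p^{-1/2})$ in the present setting. Let $\mathcal U$ be the class of $U$-statistics of order $n-1$, that is, of rules
\[
t(x)=\frac1n\sum_{i=1}^n h(x_{-i}),
\]
where $h$ is symmetric and measurable and $x_{-i}$ omits the $i$th observation.

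\begin{thm}\label{main}
Fix $n\ge2$ and let $Q=I_p$. A finite-dimensional linear space $\mathcal H\supseteq\mathcal L$ of continuous rules is attainable if and only if $\mathcal H\subseteq\mathcal U$.
\end{thm}

The order $n-1$ is what the theory of unbiased estimation (Halmos, 1946) suggests. The risk involves the product $\mu_jEt$, and estimating it without bias takes one observation more than $t$ itself uses. The theorem says that biased methods, pooling arbitrarily many coordinates, cannot enlarge the class.

\begin{cor}\label{cor}
Fix $n\ge2$ and let $Q=I_p$.
\begin{itemize}
\item[(I)] For continuous $f$ of polynomial growth, ${\rm span}\{1,\bar x,f(\bar x)\}$ is attainable if and only if $f$ is a polynomial of degree at most $n-1$.
\item[(II)] The class ${\rm span}\{1,\bar x,{\rm median}(x)\}$ is attainable if and only if $n$ is even. For even $n$, the median is the average of the two middle values.
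\end{itemize}
\end{cor}

Thus, for $n=2$, the class of Wang et al.\ (2014) is maximal among such functions of the sample mean. Soft thresholding of the sample mean cannot be added to it for any $n$.

\section{Data-driven nonlinear shrinkage estimators}

\noindent
The positive half of Theorem \ref{main} needs neither model (\ref{model}) nor coordinatewise rules. Let $Q$ be any known positive definite matrix, and write $\langle a,b\rangle=a'Qb$ and $\|a\|^2=a'Qa$. Let $\mathcal K$ be a $D$-dimensional linear space of symmetric measurable maps $h:(\R^p)^{n-1}\to\R^p$. Put $h_i=h(X_{-i})$ and $U_h=n^{-1}\sum_ih_i$. With $\rho=(D/p)^{1/2}$, let $\hat h$ minimize
\begin{equation}\label{crit}
\|U_h\|^2+\frac2n\sum_{i=1}^n\langle\bar X-X_i,h_i\rangle+\frac\rho n\sum_{i=1}^n\|h_i\|^2
\end{equation}
over $\mathcal K$, and set $\hat\mu=\bar X+U_{\hat h}$. The criterion is a strictly convex quadratic in $(h_1,\dots,h_n)$, so $\hat\mu$ is well defined and is found by solving $D$ linear equations.

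\begin{thm}\label{upper}
Let $n\ge2$ and let $X_1,\dots,X_n$ be i.i.d.\ with any mean $\mu$ and any finite covariance matrix $\Sigma\ne0$. Then
\[
R(\hat\mu)\le\inf_{h\in\mathcal K}R(\bar X+U_h)+n\Big(4+\frac{p\,\lambda_{\max}(Q\Sigma)}{\tr(Q\Sigma)}\Big)\sqrt{\frac Dp}.
\]
\end{thm}

For $Q=I_p$ and eigenvalues in $[c^{-1},c]$, the remainder is at most $n(4+c^2)(D/p)^{1/2}$, whatever the size of $\mu$. The method of Ignatiadis et al.\ (2023) fits a kernel and then averages it. Criterion (\ref{crit}) instead targets the risk of the average, which is needed to reach the oracle of the whole class.

\section{Lower bounds}

\noindent
Let $\N=\{0,1,\dots\}$ and let $1_S$ be the indicator vector of $S\subseteq\{1,\dots,n\}$. For a function $g$ on $\N^n$, define the mixed difference
\[
\Delta g(x)=\sum_{S\subseteq\{1,\dots,n\}}(-1)^{n-|S|}g(x+1_S).
\]

\begin{thm}\label{lower}
Fix $n\ge2$ and let $Q=I_p$. Let $t$ be a rule such that, for some $a_0\in\R$ and $a_1>0$, the function $g(x)=t(a_0+a_1x_1,\dots,a_0+a_1x_n)$ has $\Delta g\not\equiv0$ on $\N^n$. Then there are a constant $c$ and a two-point law $F$, depending only on $n$ and $t$, such that
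\[
\liminf_{p\to\infty}{\rm Reg}_p({\rm span}\{1,\bar x,t\};c,F)>0.
\]
\end{thm}

Continuity is not required, so the theorem also covers hard thresholding of the sample mean.

It would not be enough to show that the risk of $t$ is unidentified. An estimator might exploit non-normality in some other way and beat the oracle without ever finding it. We therefore use the rows of $\Sigma^{1/2}$ to build a prior under which linear shrinkage is almost Bayes. We perturb this prior in two opposite directions, which favour opposite signs for the coefficient of $t$ and leave the marginal law of a coordinate exactly unchanged. Finally, we show that the dependence between coordinates reveals little about the direction.

The gap obtained in this way may be small. The next theorem shows that it can be almost as large as possible if a rule may use a bounded number of coordinates. A map $T:\R^{d\times n}\to\R^d$ defines an estimator, for $p$ a multiple of $d$, by acting on consecutive blocks of $d$ coordinates.

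\begin{thm}\label{total}
Fix $n\ge2$, $s>0$ and $\zeta>0$. Let $Q=I_p$ and let $F$ be uniform on $\{-1,1\}$. There are constants $c,d$ and finitely many maps $T_1,\dots,T_L:\R^{d\times n}\to\R^d$ with the following property. For every sufficiently large multiple $p$ of $d$ and every estimator $\delta$, there is a $(\mu,\Sigma)\in\Theta_p(c)$ at which
\[
\min_{k\le L}R(T_k)\le\zeta,\qquad
\frac{\pi_2}{\pi_1+\pi_2}\le\frac s{1+s}+\zeta,\qquad
R(\delta)\ge\frac s{1+s}-\zeta.
\]
\end{thm}

At these parameter points a member of a known list, which does not depend on $p$, is almost exact. Nevertheless, $\delta$ gains at most $2\zeta$ over linear shrinkage. For large $s$ the regret is close to one, which is the largest possible value because $R(\bar X)=1$. In contrast, if each $T_k$ used only $n-1$ observations, symmetrization and Theorem \ref{upper} would give regret $O(p^{-1/2})$.

The maps $T_k$ read the fine arithmetic structure of the data and are not meant for practical use. The construction borrows the ideas of switching components in tomography (Lorentz, 1949) and of secret sharing (Blakley, 1979; Shamir, 1979).

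\section{An application to the standardized loss}

\noindent
Most of the simulations of Wang et al.\ (2014) use the loss of Tong et al.\ (2012), in which $Q=\{{\rm diag}(\Sigma)\}^{-1}$. Their theory treats $Q$ as known, and for applications they suggest estimating it from the sample variances. For fixed $n$, neither this nor any other procedure preserves the oracle property.

\begin{thm}\label{stand}
Fix $n\ge2$ and let $Q=\{{\rm diag}(\Sigma)\}^{-1}$ be unknown. There are a constant $c$ and a two-point law $F$, depending only on $n$, such that
\[
\liminf_{p\to\infty}\ \inf_\delta\ \sup_{(\mu,\Sigma)\in\Theta_p(c)}\Big\{R(\delta)-\frac{\pi_2}{\pi_1+\pi_2}\Big\}>0.
\]
\end{thm}

Truncating the coordinates of an estimator to $[-c,c]$ cannot increase its loss and makes the loss bounded. Hence Theorems \ref{lower} and \ref{stand} also exclude statements in probability: no estimator has loss at most the oracle risk plus $o_p(1)$ along every sequence of parameters in $\Theta_p(c)$.

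\section{Conclusion}

\noindent
For a fixed sample size, the oracle property of Wang et al.\ (2014) extends from linear rules to finite-dimensional spaces of $U$-statistics of order $n-1$. It extends to no other linear space of continuous rules containing the linear ones. It also relies on knowledge of $Q$, since it fails for the standardized loss.

In Theorems \ref{lower} and \ref{stand}, the bound $c$ and the kurtosis of $F$ are large and the errors are discrete. We have not determined the size of the regret, nor what happens for a prescribed $c$ or for errors with a smooth density.

\section*{Appendix: Proofs of the Theorems}

\subsection*{A.1. Proofs of Theorem \ref{main} and Corollary \ref{cor}}

\noindent
Suppose $\mathcal H\subseteq\mathcal U$. Let $\mathcal K$ be spanned by kernels of a basis of $\mathcal H$, applied coordinatewise. Since $\bar x\in\mathcal H$, the estimators $\bar X+U_h$ are exactly those of $\mathcal H$. Theorem \ref{upper} shows that $\mathcal H$ is attainable.

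Conversely, let $\mathcal H$ be attainable and $t\in\mathcal H$. By Theorem \ref{lower}, the mixed difference of $t$ vanishes over every dyadic cube. By additivity and continuity it vanishes over every box. The box with opposite corners $0$ and $x$ expresses $t(x)$ as a sum of functions that each omit a variable. Averaging over permutations gives $t\in\mathcal U$.

For (I), if $f(\bar x)\in\mathcal U$, all $n$th differences of $f$ vanish. Every mollification of $f$ then has zero $n$th derivative, so $f$ is a polynomial of degree at most $n-1$. Conversely, every monomial of such a degree in $x_1,\dots,x_n$ omits a variable. For (II), if $n$ is even, the median is the average of the $n$ leave-one-out medians. If $n$ is odd, its mixed difference over $\{0,1\}^n$ is $\pm\binom{n-1}{(n-1)/2}\ne0$.

\subsection*{A.2. Proof of Theorem \ref{upper}}

\noindent
We first show that
\begin{equation}\label{hoef}
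E\|h_1\|^2\le nE\|U_h\|^2.
\end{equation}
Assume that the right side is finite. Take $2n-1$ i.i.d.\ observations and a fixed set $S$ of $n-1$ of them. Let $a_r$ be the sum of $nU_h$ over the $n$-subsets meeting $S$ in $r$ points. Let $b_r$ be the sum of $h$ over the $(n-1)$-subsets meeting $S$ in $r$ points. Then $a_r=(r+1)b_r+(n-r)b_{r-1}$, with $b_{-1}=0$. By induction, $b_{n-1}=h(X_S)$ is square integrable.

Now let $\zeta_k$ be the second moment of a component of order $k$ in the decomposition of Hoeffding (1948), with $\zeta_0=\|Eh_1\|^2$. Then
\[
E\|h_1\|^2=\sum_{k=0}^{n-1}\binom{n-1}k\zeta_k,\qquad
E\|U_h\|^2=\sum_{k=0}^{n-1}\frac{n-k}n\binom{n-1}k\zeta_k,
\]
which proves (\ref{hoef}).

Write (\ref{crit}) as $C(h)+\rho S(h)$ with $S(h)=n^{-1}\sum_i\|h_i\|^2$, and let $N(h)=n^{-1}\sum_i\langle X_i-\mu,h_i\rangle$. Then
\[
\|\bar X+U_h-\mu\|^2=\|\bar X-\mu\|^2+C(h)+2N(h).
\]
Let $P_i$ be the $Q$-orthogonal projection on $\{h_i:h\in\mathcal K\}$, and put $W=n^{-1}\sum_i\|P_i(X_i-\mu)\|^2$. The projection $P_i$ has rank at most $D$ and is independent of $X_i$, so $EW\le D\lambda_{\max}(Q\Sigma)$. Also $2N(\hat h)\le\rho S(\hat h)+W/\rho$. The definition of $\hat h$ therefore gives, for every fixed $h$,
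\[
\|\hat\mu-\mu\|^2\le\|\bar X+U_h-\mu\|^2-2N(h)+\rho S(h)+W/\rho.
\]
Since $0\in\mathcal K$, it suffices to consider $h$ with $R(\bar X+U_h)\le1$. Then $E\|U_h\|^2\le4\tr(Q\Sigma)/n$, so $ES(h)\le4\tr(Q\Sigma)$ by (\ref{hoef}), and $EN(h)=0$ by independence. Take expectations and multiply by $n/\tr(Q\Sigma)$.

\subsection*{A.3. Proofs of Theorems \ref{lower} and \ref{stand}}

\noindent
Put $K=2n$ and $\kappa=\sum_{k=1}^Kk$. Let $\mathsf p_k$ and $\mathsf e_k$ be the power sums and the elementary symmetric polynomials in $z_1,\dots,z_n$. Let $\Phi(v)$ be the coefficient of $y^{n+1}$ in
\[
\exp\Big\{\sum_{k=1}^{n+1}(-1)^{k-1}(v_k+n)y^k/k\Big\}.
\]
This polynomial has degree $n+1$, with leading part $v_1^{n+1}/(n+1)!$. At $v_k=\mathsf p_k-n$, the series agrees with $\prod_i(1+yz_i)$ through order $n+1$. Hence, at this point,
\begin{equation}\label{newton}
\Phi=0,\qquad \sum_kk\frac{\partial\Phi}{\partial v_k}=\sum_{k=1}^{n+1}(-1)^{k-1}\mathsf e_{n+1-k}=\prod_{i=1}^n(z_i-1).
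\end{equation}
The first identity is suited to Poisson variables. We need an exact version for Bernoulli variables.

\begin{lem}\label{alg}
Let $u_k=\prod_{i=1}^n(1-\tau+\tau z_i^k)$ and $v_k=(u_k-1)/\tau$ for $k\le K$. There is a real polynomial $G$ in $K+1$ variables such that $G(0,\cdot)=\Phi$ and $G(\tau,v_1,\dots,v_K)=0$ identically in $(\tau,z)$.
\end{lem}

\noindent{\it Proof.}
Treat $\tau$ as an indeterminate. Let $\mathcal B$ be the ring of symmetric polynomials in $z$ over $\R[\tau]$, and let $\mathcal A=\R[\tau,v_1,\dots,v_K]\subseteq\mathcal B$. Since $v_k\equiv\mathsf p_k-n$ modulo $\tau$, we have $\mathcal B=\mathcal A+\tau\mathcal B$ and $\Phi(v)\in\tau\mathcal B$.

We claim that $\tau$ and $1/z_1$ generate the unit ideal of $\mathcal A[1/z_1]$. A proper ideal of a subring of a field lies in the maximal ideal of some valuation ring containing that subring (Matsumura, 1986, Theorem 10.2). If the claim failed, there would thus be a valuation on $\R(\tau,z)$, trivial on $\R$ and written multiplicatively, with
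\[
|\tau|<1,\qquad |v_k|\le1\ \ (k\le K),\qquad \varrho:=\max_i|z_i|>1.
\]

Suppose first that $|\tau|\varrho^n<1$. The expansion $v_k=\sum_{j\ge1}\tau^{j-1}\mathsf e_j(z_1^k-1,\dots,z_n^k-1)$ gives $|\mathsf p_k|<\varrho^k$ for $k\le n$. Newton's identities give $|\mathsf e_k|<\varrho^k$. This contradicts $z_i^n=\sum_{k=1}^n(-1)^{k-1}\mathsf e_kz_i^{n-k}$ for an index with $|z_i|=\varrho$.

Suppose next that $|\tau|\varrho^n\ge1$. For each $i$, at most one $k$ satisfies $|\tau z_i^k|=1$, and no $k>n$ does so if $|z_i|=\varrho$. Some $k\in\{n+1,\dots,2n\}$ therefore avoids this equality for all $i$. For this $k$, $|u_k|=\prod_i\max(1,|\tau z_i^k|)>1$. This contradicts $|u_k|=|1+\tau v_k|=1$, and the claim follows.

Let $\mathcal A'$ and $\mathcal B'$ be obtained by inverting the elements of $1+\tau\mathcal A$. Clearing denominators in the claim gives an equation for $z_1$ over $\mathcal A$ with leading coefficient in $1+\tau\mathcal A$. Thus $z_1$, and by symmetry each $z_i$, is integral over $\mathcal A'$. So $\mathcal B'=\mathcal A'[\mathsf e_1,\dots,\mathsf e_n]$ is a finite $\mathcal A'$-module. Since $\tau$ lies in the Jacobson radical of $\mathcal A'$ and $\mathcal B'=\mathcal A'+\tau\mathcal B'$, Nakayama's lemma gives $\mathcal B'=\mathcal A'$. Hence $\Phi(v)=\tau a/(1+\tau a')$ for some polynomials $a,a'$ in $(\tau,v)$. Take $G=(1+\tau a')\Phi-\tau a$. \hfill$\Box$

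\medskip
We prove the two theorems together. For Theorem \ref{lower}, put $\iota=0$; after an affine change of units we may assume $a_0=0$ and $a_1=1$. For Theorem \ref{stand}, put $\iota=1$ and $t\equiv1$. In both cases let
\[
\ell(\delta)=\sum_{j=1}^p\Sigma_{jj}^{-\iota}(\delta_j-\mu_j)^2.
\]
Since $\tr(Q\Sigma)\le cp$, it suffices to prove a regret of order $p$ for $\ell$.

Let $M$ be a large integer, and put
\[
\tau=1/M,\qquad \eta=M^{-1/4},\qquad r=M^{1/(4n)}.
\]
Limits in $p$ are taken with $M$ fixed. Constants in $O(\cdot)$ do not depend on $M$ or $p$. A quantity is called \emph{negligible} if it is $O(M^{-k})$ for every $k$.

\medskip\noindent{\it Step 1: blocks.}
Let the entries of $\xi_1,\dots,\xi_n$ be i.i.d.\ Bernoulli$(\tau)$, and let $X_i=A\xi_i$ with $A$ symmetric and positive definite. This is model (\ref{model}) with $F$ the standardized Bernoulli law, $\mu=\tau Ae$ and $\Sigma^{1/2}=\{\tau(1-\tau)\}^{1/2}A$. Up to a permutation, $A$ will be block diagonal with entries in $\N$. We call $(X_{1j},\dots,X_{nj})\in\N^n$ the \emph{profile} of coordinate $j$.

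For $m\in\N^K$, the \emph{grid block} of type $m$ is indexed by $\prod_k\{0,\dots,m_k\}$ and has size $d_m=\prod_k(m_k+1)$. Its matrix is $I+\sum_kkJ_k$, where $J_k(j,j')$ is the indicator that $j$ and $j'$ agree outside position $k$. Each $J_k$ is positive semidefinite. Every row has diagonal entry $1+\kappa$ and $m_k$ off-diagonal entries equal to $k$. Thus every coordinate has mean and variance
\[
\theta_m=\tau\Big(1+\kappa+\sum_kkm_k\Big),\qquad
\sigma_m^2=\tau(1-\tau)\Big\{(1+\kappa)^2+\sum_kk^2m_k\Big\}.
\]
The law $P_m$ of its profile has generating function
\begin{equation}\label{pgf}
\prod_{i=1}^n(1-\tau+\tau z_i^{1+\kappa})\prod_{k=1}^Ku_k^{m_k}.
\end{equation}
We use only $m\in\{0,\dots,M^2\}^K$. The profiles then lie in $\{0,\dots,N\}^n$, where $N=1+\kappa+\kappa M^2$.

For each $x\in\{0,\dots,N\}^n$, the \emph{masking block} of type $x$ is indexed by $\{0,\dots,2n\}$. Its diagonal entries equal $1+nN$, its entries $(0,i)$ and $(i,0)$ equal $x_i$ for $1\le i\le n$, and the others vanish. It is positive definite by diagonal dominance.

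Consider the event that, within this block, each $\xi_i$ has its only nonzero entry at index $i$. Consider also the same event with index $n+i$ in place of $i$. Each has probability $\pi=\tau^n(1-\tau)^{2n^2}$. The two resulting histograms of profiles differ by exactly ${\bf 1}_x-{\bf 1}_0$, where ${\bf 1}_x$ denotes one count at profile $x$.

\medskip\noindent{\it Step 2: a perturbation that preserves the law of a profile.}
Let $\psi$ be smooth with compact support in $(0,\infty)^K$. Define $\nu_m$ by the following identity in indeterminates $u_1,\dots,u_K$:
\[
\sum_m\nu_mu^m=G\Big(\tau,\frac{u_1-1}\tau,\dots,\frac{u_K-1}\tau\Big)\sum_m\tau^K\psi(\tau m)u^m.
\]
Lemma \ref{alg} and (\ref{pgf}) give
\begin{equation}\label{invis}
\sum_m\nu_mP_m=0.
\end{equation}
Multiplication by $(u_k-1)/\tau$ acts on coefficients as a difference quotient converging to $-\partial_k$. Hence, for large $M$, $\nu_m$ vanishes unless $\tau m$ lies in a fixed compact subset of $(0,\infty)^K$, and
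\begin{equation}\label{nu}
\nu_m=\tau^K\{(\Phi(-\partial)\psi)(\tau m)+O(\tau)\}.
\end{equation}

Let $f_0(x)=(\kappa+\sum_ix_i)/(n+1)\in\mathcal L$, and put
\[
D_M=\sum_m\nu_m\sigma_m^{-2\iota}E_m\{(\theta_m-f_0)t\}.
\]
We show that $\psi$ can be chosen so that $D_M\to D_\infty\ne0$. As $M\to\infty$ with $\tau m\to\lambda$, we have $\theta_m\to\theta(\lambda)=\sum_kk\lambda_k$ and $\sigma_m^2\to\sigma^2(\lambda)=\sum_kk^2\lambda_k$. Also $P_m$ tends to the law $P_\lambda$ with generating function $\exp\{\sum_k\lambda_k(\mathsf p_k-n)\}$. Exponential moments are bounded for bounded $\tau m$, so expectations of functions of polynomial growth converge locally uniformly in $\lambda$. By (\ref{nu}) and integration by parts,
\[
D_\infty=\int\psi\,\Psi\,d\lambda,\qquad
\Psi=\Phi(\partial)\big[\sigma^{-2\iota}E_\lambda\{(\theta-f_0)t\}\big].
\]
It suffices to check that $\Psi\not\equiv0$ on $(0,\infty)^K$.

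Let $\iota=0$. Apply $\Phi(\partial)$ to the generating function of $P_\lambda$ and to its product with $\theta(\lambda)$. By (\ref{newton}), the results are zero and $\prod_i(z_i-1)$ times the generating function, respectively. Comparing coefficients gives $\Psi(\lambda)=E_\lambda\Delta t$.

Suppose this vanishes identically, and consider the linear functional $z^x\mapsto\Delta t(x)$ on polynomials. The Taylor coefficients of $\exp(n\sum_k\lambda_k)\Psi(\lambda)$ show that it annihilates all monomials in $\mathsf p_1,\dots,\mathsf p_K$, and hence all symmetric polynomials. Since $\Delta t$ is symmetric, $\Delta t\equiv0$ on $\N^n$, contrary to assumption.

Let $\iota=1$. Then $(n+1)\Psi=\Phi(\partial)\{(\theta-\kappa)/\sigma^2\}$. Multiplying by $(\sigma^2)^{n+2}$ gives a polynomial in $\lambda$. Only the leading part of $\Phi$ contributes to its value at zero, which is $(-1)^n\kappa\ne0$. Again $\Psi\not\equiv0$.

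\medskip\noindent{\it Step 3: two priors.}
Let $g_m=\prod_k\tau(1-\tau)^{m_k}$, and let $w_m=\sigma_m^{2\iota}g_m$ for $m\in\{0,\dots,M^2\}^K$. By (\ref{nu}), after multiplying $\psi$ by a small constant we have $|\nu_m|\le w_m$ for all large $M$.

Under the sign $\pm$, give the grid block $m$ the intensity $(w_m\pm\eta\nu_m)/d_m$, and give each masking block the intensity $\exp(-r/2)$. The sum of the intensities times the block sizes is a number $s_M$, which by (\ref{invis}) does not depend on the sign. Put $\tilde p=\lfloor(p-p^{2/3})/s_M\rfloor$.

Take independent Poisson numbers of blocks, with means $\tilde p$ times the intensities. Complete the matrix to size $p$ with $1\times1$ blocks equal to one, and permute the coordinates uniformly at random. If the total size already exceeds $p$, use $A=I_p$ instead. This event has probability tending to zero, and the number of $1\times1$ blocks added is $o_p(p)$. Only finitely many types of block occur, so both priors are supported on $\Theta_p(c)$ for some $c=c(M)$.

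For any function $f$ of the profile, $E_\pm\ell(f)/\tilde p$ converges to $R_\pm(f)=R_0(f)\pm\eta R_\nu(f)$, where
\[
R_0(f)=\sum_{m\in\{0,\dots,M^2\}^K}g_mE_m(f-\theta_m)^2+R_{\rm mask}(f),\qquad
R_\nu(f)=\sum_m\nu_m\sigma_m^{-2\iota}E_m(f-\theta_m)^2,
\]
and $R_{\rm mask}$ is the contribution of the masking blocks. Let $B_0,B_+,B_-$ be the minima of $R_0,R_+,R_-$. Write $\|f\|_0^2$ for the quadratic part of $R_0(f)$.

\medskip\noindent{\it Step 4: the oracle risk.}
We first prove that
\begin{equation}\label{near}
R_0(f_0)\le B_0+O(\tau).
\end{equation}
Draw $m$ from the untruncated geometric law $g$, and consider one coordinate of the grid block. Among its $m_k$ neighbours in direction $k$, let $V_k$ be the number whose Bernoulli variable equals one in at least one observation. Then $V_k$ is binomial with parameters $m_k$ and $1-(1-\tau)^n$. Given $V=(V_k)$, the profile $x$ is independent of $m$.

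Given $V$, the variable $m_k-V_k$ is negative binomial. With $b=(1-\tau)^{n+1}$,
\[
E(\tau m_k\mid V)=\frac{\tau(V_k+b)}{1-b}=\frac{V_k+1}{n+1}+O(\tau)(V_k+1).
\]
The difference $\sum_ix_i-\sum_kkV_k$ comes only from the diagonal entry and from neighbours equal to one more than once. Its second moment is $O\{\tau+\sum_kE(\tau^2m_k+\tau^4m_k^2)\}=O(\tau)$. Therefore $E\{f_0(x)-E(\theta_m\mid V)\}^2=O(\tau)$, and $f_0$ is within $O(\tau)$ of the Bayes risk for the untruncated law.

A minimizer of $R_0$ can be taken to be bounded by a power of $M$. For this minimizer and for $f_0$, both the masking blocks and the truncation, which removes probability $O(\exp(-M))$, have a negligible effect. This proves (\ref{near}).

Every moment of the profile under $g$ is bounded uniformly in $M$. So $B_0=O(1)$, and $\|t\|_0^2\le C_t$ for a constant $C_t>0$. Put $\gamma=\eta D_M/C_t$ and $t_\pm=f_0\pm\gamma t$. Both rules belong to the oracle class, and
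\begin{align}
\tfrac12\{R_+(t_+)+R_-(t_-)\}&=R_0(f_0)+\gamma^2\|t\|_0^2-2\eta\gamma D_M\nonumber\\
&\le B_0+O(\tau)-\eta^2D_M^2/C_t.\label{orc}
\end{align}

\medskip\noindent{\it Step 5: the two laws of the data are close.}
Let ${\rm TV}_p$ be their total variation distance. We prove that
\begin{equation}\label{tv}
\limsup_{p\to\infty}{\rm TV}_p=O(M^{-1/8}).
\end{equation}
Let $H$ be the histogram of the profiles in all grid and masking blocks. Because of the random permutation, the data are generated from $H$ by a Markov kernel that does not depend on the sign. It is enough to compare the two laws of $H$.

The vector $H$ is a sum of $\tilde p$ i.i.d.\ compound Poisson vectors of fixed dimension. By (\ref{invis}), its mean is the same under both signs. Its covariance is $\tilde p(C\pm\eta C_\nu)$, where
\[
C_\nu=\sum_m\frac{\nu_m}{d_m}E(H_mH_m')
\]
and $H_m$ is the histogram of one grid block. The matrix $C$ is the same sum with $w_m$ in place of $\nu_m$, plus the corresponding terms for the masking blocks. Define $\bar C$ like $C_\nu$, with $|\nu_m|$ in place of $\nu_m$. Then $-\bar C\preceq C_\nu\preceq\bar C\preceq C$.

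Under both signs the summands have an atom at zero and the same possible jumps. These jumps generate a lattice spanning the range of $C$. The local limit theorem on this lattice (Bhattacharya and Rao, 1976, Section 22) shows that each law of $H$ is within $o(1)$ in total variation of the discretized normal law with the same mean and covariance. Hence the distance between the laws of $H$ tends to that between $N(0,C+\eta C_\nu)$ and $N(0,C-\eta C_\nu)$.

Take inverses on the range of $C$. The eigenvalues $\beta_i$ of $C^{-1/2}C_\nu C^{-1/2}$ satisfy $|\beta_i|\le1$ and $\sum_i|\beta_i|\le\tr(C^{-1}\bar C)$. For $\eta\le1/2$, each of the two normal laws has Kullback--Leibler divergence at most $\eta^2\sum_i\beta_i^2/2$ from $N(0,C)$. Pinsker's inequality gives
\begin{equation}\label{pins}
\limsup_{p\to\infty}{\rm TV}_p\le\eta\{\tr(C^{-1}\bar C)\}^{1/2}.
\end{equation}

Call a profile \emph{rare} if one of its entries exceeds $r$. For $\nu_m\ne0$, the bounded exponential moments give $P_m({\rm rare})=O(\exp(-r))$. Write
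\[
H_m=H_m^{(1)}+H_m^{(2)},\qquad H_m^{(1)}=\sum_{x\ {\rm rare}}H_m(x)({\bf 1}_x-{\bf 1}_0),
\]
and define $C_1,C_2$ like $\bar C$, using $H_m^{(1)},H_m^{(2)}$. The two events of Step 1 show that, for every $x\in\{0,\dots,N\}^n$,
\[
C\succeq\tfrac12\pi\exp(-r/2)\,({\bf 1}_x-{\bf 1}_0)({\bf 1}_x-{\bf 1}_0)'.
\]
Thus $H_m^{(1)}$ lies in the range of $C$, and
\[
\tr(C^{-1}C_1)\le2\pi^{-1}\exp(r/2)\sum_m|\nu_m|d_mP_m({\rm rare}).
\]
This is negligible, and in particular at most one for large $M$. So $C_1\preceq C$ and $C_2\preceq2\bar C+2C_1\preceq4C$. The vectors $H_m^{(2)}$ vanish on rare profiles, so $C_2$ has rank at most $(r+1)^n$. Since $\bar C\preceq2C_1+2C_2$,
\[
\tr(C^{-1}\bar C)\le2+8(r+1)^n=O(M^{1/4}).
\]
Together with (\ref{pins}), this proves (\ref{tv}).

\medskip\noindent{\it Step 6: the risk of an arbitrary estimator.}
We may assume that $|\delta_j|\le c$. Let $q(x)$ be the limit in probability of the number of coordinates with profile $x$, divided by $\tilde p$. By (\ref{invis}) it is the same under both signs. Write
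\[
R_\pm(f)=\sum_xq(x)\varphi_\pm(x,f(x)),
\]
where $\varphi_\pm(x,a)$ is the limiting average loss of the action $a$ over the coordinates with profile $x$. Set $\varphi_\pm=0$ if $q(x)=0$.

Under either sign, the triples (profile, mean, variance) are exchangeable across coordinates and take finitely many values. Condition on the data and on the counts of these triples. The means and variances are then arranged uniformly among coordinates with the same profile. The law of large numbers for the counts gives, uniformly in $\delta$,
\[
E_\pm\ell(\delta)/\tilde p=B_\pm+E_\pm Z_\pm+o(1),\qquad
Z_\pm=\frac1{\tilde p}\sum_j\Big\{\varphi_\pm(x_j,\delta_j)-\min_a\varphi_\pm(x_j,a)\Big\}\ge0,
\]
where $x_j$ is the profile of coordinate $j$.

Put $\bar B=(B_+ + B_-)/2$. Minimizing term by term shows that $(Z_+ + Z_-)/2\ge B_0-\bar B-o(1)$ on a set of data whose probability tends to one under both signs. Integrating against the minimum of the two laws gives
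\begin{equation}\label{two}
\{E_+\ell(\delta)+E_-\ell(\delta)\}/(2\tilde p)\ge B_0-{\rm TV}_p\,(B_0-\bar B)-o(1).
\end{equation}

Let $f_*$ minimize $R_0$, so that $R_0(f_*+f)=B_0+\|f\|_0^2$. Since $|\nu_m|\le w_m$, the Cauchy--Schwarz inequality gives, for $\eta\le1/2$,
\[
R_\pm(f_*+f)\ge R_\pm(f_*)+(1-\eta)\|f\|_0^2-2\eta B_0^{1/2}\|f\|_0\ge R_\pm(f_*)-2\eta^2B_0.
\]
Hence $B_0-\bar B\le2\eta^2B_0=O(\eta^2)$.

Now combine (\ref{orc}), (\ref{tv}) and (\ref{two}). Uniformly in $\delta$, the regret averaged over the two priors and divided by $\tilde p$ has lower limit at least
\[
\eta^2\{D_M^2/C_t-O(M^{-1/8})\}-O(\tau).
\]
Since $\eta^2=M^{-1/2}$, $\tau=M^{-1}$ and $D_M\to D_\infty\ne0$, this is positive for a sufficiently large fixed $M$. Both theorems follow.

\subsection*{A.4. Proof of Theorem \ref{total}}

\noindent
Regard the parameter of one block as an affine map $\theta(y)=m+Ay$ on $\R^d$, with $A$ symmetric and positive definite. The data of the block are $\theta(y_1),\dots,\theta(y_n)$, where $Y=(y_1,\dots,y_n)$ has i.i.d.\ uniform signs as entries. Let $\zeta'>0$ be small in terms of $s$ and $\zeta$.

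\medskip\noindent{\it Step 1: a finite prior under which linear shrinkage is almost Bayes.}
We show that, for all large $d$, there is a finite family $\theta_\omega=(m_\omega,A_\omega)$, $\omega\in\Omega$, with rational entries and the following properties for uniform $\omega$:
\begin{equation}\label{fin}
\begin{gathered}
\big|nE|m_\omega|^2/d-s\big|<\zeta',\qquad \big|E\tr(A_\omega^2)/d-1\big|<\zeta',\\
\frac nd\,E\,\tr\,{\rm Cov}\{m_\omega\mid Y,\theta_\omega(y_1),\dots,\theta_\omega(y_n)\}>\frac s{1+s}-\zeta'.
\end{gathered}
\end{equation}

Start with $m\sim N(0,(s/n)I_d)$ and $A=A_0+ZZ'/\sqrt{rd}$. Here $r=\lfloor\sqrt d\rfloor$, $Z$ is a $d\times r$ standard normal matrix, and $A_0$ is a random positive definite matrix with a density and with norm at most $1/d$. All of these are independent. Since $E\tr\{(ZZ')^2\}=rd(r+d+1)$, we have $E\tr(A^2)/d\to1$.

Let $P$ be the projection on the span of the $y_i$. Revealing $A_0$, $Pm$ and $PZ$ can only reduce the Bayes risk. In an orthonormal basis of the complement of this span, there remain at least $d-n$ independent problems. In each, a scalar with prior $N(0,s/n)$ is observed $n$ times, with normal noise of known covariance $\Gamma=Y'ZZ'Y/(rd)$. As $d\to\infty$, $\Gamma\to I_n$ in probability, so the posterior variance tends to $s/\{n(1+s)\}$. Thus this prior satisfies (\ref{fin}) for large $d$. Fix such a $d$ with $2^{n-d}<\zeta'$.

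Condition on $|m|\le T$ and on $A$ lying in a compact set of positive definite matrices of probability $1-o(T^{-2})$. For large $T$, (\ref{fin}) is preserved. Indeed, the new Bayes rule can be taken bounded by $T$, and its loss on the discarded event has expectation tending to zero.

Next round the entries of $(m,A)$ to a lattice of small rational mesh. For fixed $Y$, the observation map is linear with integer coefficients. Choose a lattice basis whose first vectors span its kernel. Add to the rounded parameter an independent uniform point of the corresponding fundamental parallelepiped. The observations of this smoothed parameter determine those of the rounded one.

As the mesh tends to zero, the law of the smoothed parameter converges in total variation to the unrounded law. This is clear for continuous compactly supported densities and follows in general by $L^1$ approximation. There are finitely many $Y$ and the parameters are bounded, so (\ref{fin}) survives a sufficiently fine rounding. Finally, approximate the finitely many probabilities by rationals, and repeat points to make the law uniform.

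\medskip\noindent{\it Step 2: priors with the same law of the data.}
Let $\mathcal F$ be the set of affine hulls of $n$-tuples of points in $\{-1,1\}^d$, and let $\mathcal F_*$ consist of those of dimension $n-1$. For $V\in\mathcal F_*$, partition $\Omega$ into classes according to the restriction of $\theta_\omega$ to $V$. Let $\sigma_V$ be a permutation of $\Omega$ whose cycles are these classes. Let $L$ be a common multiple of all the class sizes.

If $V\in\mathcal F_*$ and $W\in\mathcal F\setminus\{V\}$, then $V\not\subseteq W$. So some rational affine function $a'y-b$ vanishes on $W$ but not on all of $V$. Put $\phi_{VW}(y)=a(a'y-b)$. This affine map has a symmetric linear part, vanishes on $W$, and does not vanish on all of $V$.

Identify $\Omega$ with $\{0,\dots,|\Omega|-1\}$. Choose small real numbers $\alpha_1,\dots,\alpha_d$ and $\alpha_{VW}$ which, together with $1$, are linearly independent over the rationals. For $k\le L$, define a prior $\Pi_k$ as follows. Draw $\omega$ uniformly. Then, independently for each $V\in\mathcal F_*$, draw $(c_{VW})_{W\in\mathcal F\setminus\{V\}}$ uniformly among the arrays with entries in $\Omega$ such that
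\[
\sum_{W\ne V}c_{VW}\equiv\sigma_V^k(\omega)\pmod{|\Omega|}.
\]
Set
\[
\theta(y)=\theta_\omega(y)+{\rm diag}(\alpha_1,\dots,\alpha_d)\,y+\sum_{V,W}\alpha_{VW}c_{VW}\phi_{VW}(y).
\]
By taking the $\alpha$'s small, we make $\theta$ uniformly as close to $\theta_\omega$ as we wish. In particular, its linear part is positive definite.

By rational independence, observing the data is equivalent to observing $Y$, the $\theta_\omega(y_i)$ and all the $c_{VW}\phi_{VW}(y_i)$. Condition on $Y$, and let $V_0$ be its affine hull. For $V\ne V_0$, the number $c_{VV_0}$ does not enter the data. The other $c_{VW}$ with this $V$ are i.i.d.\ uniform, whatever $k$ and $\omega$ are.

If $V_0\notin\mathcal F_*$, the data therefore consist of the $\theta_\omega(y_i)$ and independent noise. If $V_0\in\mathcal F_*$, they also determine all the $c_{V_0W}$, and hence $u=\sigma_{V_0}^k(\omega)$. This $u$ is uniform and lies in the same class as $\omega$. Given $u$, the law of the data does not depend on $(k,\omega)$. We draw three conclusions.
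\begin{itemize}
\item[(a)] The law of the data is the same under every $\Pi_k$.
\item[(b)] If $k$ is uniform on $\{1,\dots,L\}$, the posterior law of $\omega$ is the same as in Step 1. For $V_0\in\mathcal F_*$, this holds because $k$ is independent of $u$, so that $\sigma_{V_0}^{-k}(u)$ is uniform on the class of $u$.
\item[(c)] If $k$ is known and $V_0\in\mathcal F_*$, the data determine $\omega$.
\end{itemize}
Let $T_k$ return $m_\omega$ with $\omega=\sigma_{V_0}^{-k}(u)$ when $V_0\in\mathcal F_*$, and zero on all other inputs. An affine subspace of dimension $i$ contains at most $2^i$ points of $\{-1,1\}^d$, so $P(V_0\notin\mathcal F_*)\le2^{n-d}<\zeta'$.

\medskip\noindent{\it Step 3: many blocks.}
Draw $k$ uniformly, and then draw $p/d$ blocks independently from $\Pi_k$. All resulting parameters lie in $\Theta_p(c)$ for a constant $c$. By (a), the data in the other blocks are independent of $k$ and of the parameter and data of a given block. So (b) describes the posterior of each block given all the data.

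By (\ref{fin}), if the $\alpha$'s are small enough, every estimator has Bayes risk
\[
nE|\delta-\mu|^2/p\ge\frac s{1+s}-2\zeta'.
\]
With prior probability tending to one, $n|\mu|^2/p$ is within $2\zeta'$ of $s$ and $\tr(\Sigma)/p$ is within $2\zeta'$ of one. We may truncate $\delta$ so that its loss is bounded. For large $p$, uniformly in $\delta$, some parameter point with these two properties therefore has $R(\delta)\ge s/(1+s)-\zeta$.

At this point, $\pi_2\le|\mu|^2$ gives $\pi_2/(\pi_1+\pi_2)\le s/(1+s)+\zeta$. All its blocks lie in the support of a single $\Pi_k$. For this $k$, (c) shows that $E|T_k-\mu|^2\le\zeta'|\mu|^2+\zeta'p/n$ when the $\alpha$'s are small enough. Hence $R(T_k)\le\zeta$, and the proof is complete.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bhattacharya, R.N. and Rao, R.R. (1976). \emph{Normal Approximation and Asymptotic Expansions}. Wiley.

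Blakley, G.R. (1979). Safeguarding cryptographic keys. \emph{Proc. AFIPS National Computer Conference} 48, 313--317.

Bodnar, T., Okhrin, O. and Parolya, N. (2019). Optimal shrinkage estimator for high-dimensional mean vector. \emph{J. Multivariate Anal.} 170, 63--79.

Chen, J., Deb, N. and Ignatiadis, N. (2026). Normal approximations in nonparametric empirical Bayes. arXiv:2605.31599.

Fathi, M., Goldstein, L., Reinert, G. and Saumard, A. (2022). Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. \emph{Ann. Statist.} 50. arXiv:2004.01378.

Halmos, P.R. (1946). The theory of unbiased estimation. \emph{Ann. Math. Statist.} 17, 34--43.

Han, Q. and Zhang, C.-H. (2026). Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.

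Ignatiadis, N., Saha, S., Sun, D.L. and Muralidharan, O. (2023). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. \emph{J. Amer. Statist. Assoc.} 118. arXiv:1911.05970.

James, W. and Stein, C. (1961). Estimation with quadratic loss. \emph{Proc. Fourth Berkeley Symp.} 1, 361--379.

Johns, M.V. (1957). Non-parametric empirical Bayes procedures. \emph{Ann. Math. Statist.} 28, 649--669.

Krutchkoff, R.G. (1967). A supplementary sample non-parametric empirical Bayes approach to some statistical decision problems. \emph{Biometrika} 54, 451--458.

Lorentz, G.G. (1949). A problem of plane measure. \emph{Amer. J. Math.} 71, 417--426.

Matsumura, H. (1986). \emph{Commutative Ring Theory}. Cambridge University Press.

Robbins, H. (1956). An empirical Bayes approach to statistics. \emph{Proc. Third Berkeley Symp.} 1, 157--163.

Shamir, A. (1979). How to share a secret. \emph{Comm. ACM} 22, 612--613.

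Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.

Tong, T., Chen, L. and Zhao, H. (2012). Improved mean estimation and its application to diagonal discriminant analysis. \emph{Bioinformatics} 28, 531--537.

Vandermeulen, R.A. and Scott, C.D. (2019). An operator theoretic approach to nonparametric mixture models. \emph{Ann. Statist.} 47, 2704--2733.

Wang, C., Tong, T., Cao, L. and Miao, B. (2014). Non-parametric shrinkage mean estimation for quadratic loss functions with unknown covariance matrices. \emph{J. Multivariate Anal.} 125, 222--232. arXiv:1211.1456.

\endgroup
\end{document}
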